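# The Exact Recovery Threshold of the Signed Power Mean Laplacian

Claude

*Autonomous unpublished manuscript*

## Abstract

The signed power mean Laplacian $L_p$ of Mercado, Tudisco and Hein combines the positive and negative edges of a graph through a matrix power mean. For nonzero integers $p$ and expected degree $\delta>3\log n$, they bound its eigenvector error in the signed stochastic block model by $O((\log n/\delta)^{1/(2|p|)})$. We prove the bound $O(\delta^{-1/2})$ for every real $p$ and every $\delta\ge(\frac12+\zeta)\log n$. Neither the rate nor the constant $\frac12$ can be improved. At logarithmic degrees we then compute an exponent $J_p$ such that spectral clustering with $L_p$ recovers the clusters exactly if $J_p>1$, and misclassifies $n^{1-J_p+o(1)}$ vertices if $J_p<1$. Although decreasing $p$ always helps in expectation, on sampled graphs a single finite power can attain the information-theoretic limit while $p=-\infty$ fails. In the censored block model, the method attains this limit if and only if the noise level is at least $1/(1+e^4)$.

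## 1. Introduction

Many networks record antagonism as well as affinity. Clustering such a signed graph means finding groups with positive edges mostly inside them and negative edges mostly between them. A spectral method must merge the two kinds of edges into one matrix, and its accuracy depends on how this is done.

Mercado, Tudisco and Hein (2019), cited below as MTH, merge them with a matrix power mean. They show that the resulting Laplacian $L_p$ recovers the clusters of the *expected* graph under conditions that weaken as $p$ decreases. Their consistency result (Theorems 5 and 6 of MTH) transfers this to sampled graphs. However, its rate deteriorates with $|p|$, and the bound does not tend to zero at logarithmic degrees. It therefore does not decide when recovery is exact, or which power to use.

**Contributions.** We answer both questions for the algorithm of MTH, with no trimming or refinement step.

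- We obtain the optimal concentration rate for all real $p$, under an optimal degree condition and without the factor $\sqrt k$ in the number of clusters (Theorem 1, Proposition 1). The eigenvector bound is uniform down to $p=-\infty$ (Theorem 2).
- We show that the algorithm acts as an explicit vote among the neighbours of each vertex (Theorem 3). This yields its error exponent and its exact recovery threshold (Theorem 4).
- We identify the power that can reach the information-theoretic limit (Theorem 5), and determine when the limit is reached in the censored block model (Theorem 6).

The proofs are in the appendices.

**Notation.** A signed graph consists of two graphs $G^+,G^-$ on the same $n$ vertices, which we call its layers. The layer index $t\in\{+,-\}$ is also used as the number $\pm1$. The adjacency and degree matrices are $W_t$ and $D_t$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row. "With high probability" means with probability tending to one.

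## 2. Related Work

**Laplacians of signed graphs.** The operator $L_p$ extends the arithmetic and geometric mean constructions of Kunegis et al. (2010) and Mercado et al. (2016). Its multilayer analogue appears in Mercado et al. (2018). Cucuringu et al. (2021) bound the eigenspace and clustering errors of SPONGE and of the signed Laplacian, including regularized versions. Robertson (2024) proves concentration and weak consistency for the normalized signed Laplacian at logarithmic degrees. For the family $L_p$, we know of no improvement on the bounds of MTH.

**Laplacians of unsigned graphs.** Hoffman, Kahle and Paquette (2021) show that the normalized Laplacian spectrum of an Erdős–Rényi graph concentrates above degree $\frac12\log n$. We borrow their idea of treating the few, well separated vertices of low degree on their own. Abbe et al. (2020) developed the leave-one-out analysis of eigenvectors, and Deng, Ling and Strohmer (2021) applied it to the Laplacians of one graph with two clusters. We adapt that method to a nonlinear function of two noncommuting Laplacians. Zhang (2024) finds the error exponent of adjacency spectral clustering. Huang, Weng and Feng (2020) optimize the weights in linear combinations of layers.

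**Limits of recovery.** The exact recovery threshold is known for labeled block models (Jog and Loh, 2015; Yun and Proutière, 2016) and for the censored model (Hajek, Wu and Xu, 2016). Several algorithms attain it, including spectral algorithms based on weighted adjacency matrices (Dhara et al., 2022; Gaudio and Liu, 2024). We use it as the benchmark for $L_p$.

### 2.1 Matrix Power Means

For positive definite $A,B$ and $p\ne0$, let $M_p(A,B)=(\frac12(A^p+B^p))^{1/p}$. Let $M_0(A,B)=\exp(\frac12(\log A+\log B))$. The limit $M_{-\infty}=\lim_{p\to-\infty}M_p$ exists by the theorem of Kato (1979), applied to $A^{-1},B^{-1}$. The scalar mean $m_p(a,b)$ is nondecreasing in $p$, and strictly increasing if $a\ne b$.

### 2.2 The Signed Power Mean Laplacian

Put $X_t=t\,D_t^{-1/2}W_tD_t^{-1/2}$, so that $\|X_t\|\le1$. The normalized Laplacian of $G^+$ is $I-X_+$, and the normalized signless Laplacian of $G^-$ is $I-X_-$. We extend these formulas to isolated vertices by setting $0^{-1/2}=0$. This convention matters only below the degree range of MTH.

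Fix a shift $\varepsilon>0$, write $s=1+\varepsilon$, and define
$$L_p=M_p(sI-X_+,\ sI-X_-).$$

**Algorithm 1 (MTH).**

1. Let $r=k-1$ if $p\ge1$, and $r=k$ otherwise.
2. Let $V\in\mathbb R^{n\times r}$ contain orthonormal eigenvectors for the $r$ smallest eigenvalues of $L_p$.
3. Cluster the rows of $V$ by $k$-means.

In step 3 we allow any $k$ centres whose cost is within a fixed factor of the optimum. Each row is assigned to a nearest centre.

## 3. Stochastic Block Model Analysis

There are $k\ge2$ clusters $\mathcal C_1,\dots,\mathcal C_k$ of size $n/k$. Two distinct vertices are joined in $G^t$ with probability $p^t_{\rm in}$ if they share a cluster, and $p^t_{\rm out}$ otherwise. Different pairs are independent. The layers are either independent of each other, or mutually exclusive as in the labeled and censored models. Set
$$d_t=\frac nk\big(p^t_{\rm in}+(k-1)p^t_{\rm out}\big),\qquad \delta=\min(d_+,d_-),\qquad \rho_t=t\,\frac{p^t_{\rm in}-p^t_{\rm out}}{p^t_{\rm in}+(k-1)p^t_{\rm out}}.$$
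Layer $t$ is informative when $\rho_t>0$.

Let $\mathcal W_t$ be the block matrix of edge probabilities, with $p^t_{\rm in}$ on the diagonal, and let $\mathcal X_t=t\mathcal W_t/d_t$. Define $\mathcal L_p$ and $\mathcal V$ as above, with $\mathcal X_t$ in place of $X_t$. Let $\mathcal U$ be the space of cluster-constant vectors orthogonal to $\mathbf 1$.

The matrix $\mathcal X_t$ has eigenvalue $t$ on $\mathbf1$, eigenvalue $\rho_t$ on $\mathcal U$, and eigenvalue $0$ on their orthogonal complement. The corresponding eigenvalues of $\mathcal L_p$ are $m_p(\varepsilon,2+\varepsilon)$, $s-\gamma_p$ and $s$, where
$$\gamma_p=s-m_p(s-\rho_+,s-\rho_-).$$
The condition of MTH for recovery in expectation is $\gamma_p>0$.

In the **logarithmic regime**, $k$ and $a_t,b_t>0$ are fixed and
$$p^t_{\rm in}=a_t\frac{\log n}n,\qquad p^t_{\rm out}=b_t\frac{\log n}n,\qquad \alpha_t=\frac{a_t+(k-1)b_t}k .$$
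Thus $d_t=\alpha_t\log n$.

### 3.1 Consistency at the Optimal Rate

**Theorem 1.** *Let $p\in\mathbb R$ and $\zeta>0$. There is $C=C(p,\varepsilon,\zeta)$ such that, if $\delta\ge(\frac12+\zeta)\log n$, then with probability at least $1-Cn^{-\zeta}$,*
$$\|L_p-\mathcal L_p\|\le \frac C{\sqrt\delta}.$$
*If also $\gamma_p>0$, then on the same event there is an orthogonal matrix $O$ with*
$$\|V-\mathcal VO\|\le\frac{C}{\gamma_p\sqrt\delta}.$$

For $p=-10$, a value used in the experiments of MTH, this replaces $(\log n/\delta)^{1/20}$ by $\delta^{-1/2}$. Our constant is not explicit, but it does not depend on $k$. The next result shows that the theorem is sharp.

**Proposition 1.** *Fix $p\in\mathbb R$ in the logarithmic regime. For some constant $c>0$, the following hold with high probability.*

1. *If $\alpha_\pm>\frac12$, then $\|L_p-\mathcal L_p\|\ge c/\sqrt\delta$. If also $\gamma_p>0$, then $\min_O\|V-\mathcal VO\|\ge c/\sqrt\delta$.*
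2. *If $\alpha_t<\frac12<\alpha_{-t}$ for some $t$, then $\|L_p-\mathcal L_p\|\ge c$.*

The constant in Theorem 1 depends on $p$. For the eigenvectors, this dependence can be removed as $p\to-\infty$.

**Theorem 2.** *Fix $\zeta>0$, $\rho_+\ne\rho_-$, and $p_0<1$ with $\gamma_{p_0}>0$. There is $C=C(p_0,\varepsilon,\zeta,\rho_\pm)$ such that, if $\delta\ge(\frac12+\zeta)\log n$, then with probability at least $1-Cn^{-\zeta}$,*
$$\sup_{-\infty\le p\le p_0}\ \min_O\|V-\mathcal VO\|\le C/\sqrt\delta.$$

A suitable $p_0$ exists exactly when at least one layer is informative. So for $\rho_+\neq\rho_-$, the "OR" property that MTH establish for $\mathcal L_{-\infty}$ also holds for sampled graphs.

### 3.2 Exact Recovery

For real $p$, define
$$f_p(x)=\int_0^x(1-u/s)^{p-1}\,du,\qquad w_t=\frac{f_p(\rho_t)}{\rho_t}>0,$$
with $w_t=1$ if $\rho_t=0$. For $p=-\infty$ and $\rho_+\ne\rho_-$, let $w_t=1$ for the layer with the larger $\rho_t$, and $w_t=0$ for the other.

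Call $p$ **admissible** if it is real and $\gamma_p>0$, or if $p=-\infty$, $\rho_+\ne\rho_-$ and $\max_t\rho_t>0$. For real $p$ we have $f_p(\rho_+)+f_p(\rho_-)=2f_p(\gamma_p)$. Hence $\lambda:=\sum_tw_t\rho_t$ is positive for every admissible $p$.

Let $\nu_{tc}(i)$ be the number of neighbours of $i$ in $\mathcal C_c$ in layer $t$. With $0/0=0$, define the score
$$S_c(i)=\sum_t t\,w_t\,\frac{\nu_{tc}(i)}{\sqrt{d_t\,(D_t)_{ii}}}.$$

**Theorem 3.** *Fix $k,\rho_\pm,\varepsilon,\zeta$ and an admissible $p$. There is a constant $C$ such that, if $\delta\ge(\frac12+\zeta)\log n$, the following holds with probability at least $1-Cn^{-\zeta}$. After its output clusters are renamed, Algorithm 1 gives every vertex $i$ a label $c$ with*
$$S_c(i)\ge\max_{c'}S_{c'}(i)-C/\sqrt{\log\delta}.$$

If $\delta/\log n\to\infty$, Bernstein's inequality shows that with high probability the true cluster of every vertex wins by $\lambda+o(1)$. Recovery is then exact.

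In the logarithmic regime the outcome is a large deviation question. For $x=(x_{tc})\in[0,\infty)^{2\times k}$, write $|x_t|=\sum_cx_{tc}$. Put $\mu_{t1}=a_t/k$, put $\mu_{tc}=b_t/k$ for $c\ge2$, and let $h(x,y)=x\log(x/y)-x+y$. Define
$$J(x)=\sum_{t,c}h(x_{tc},\mu_{tc}),\qquad \Psi(x)=\sum_tt\,w_t\frac{x_{t1}-x_{t2}}{\sqrt{\alpha_t|x_t|}},$$
$$J_p=\min\{J(x):\Psi(x)\le0\}.$$
Since $\Psi(\mu)=\lambda>0$, we have $J_p>0$. Let $\mathrm{err}$ be the number of vertices misclassified by Algorithm 1, minimized over renamings of the clusters. The following is our main result.

**Theorem 4.** *Consider the logarithmic regime with $\alpha_\pm>\frac12$, and let $p$ be admissible.*

- *If $J_p>1$, then $\mathrm{err}=0$ with high probability.*
- *If $J_p<1$, then $\mathrm{err}=n^{1-J_p+o(1)}$ with high probability.*

### 3.3 The Choice of the Power

In the labeled model, maximum likelihood recovers the clusters with high probability if
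$$J^*=\frac1k\sum_t\big(\sqrt{a_t}-\sqrt{b_t}\big)^2$$
exceeds $1$, and no method does so if $J^*<1$ (Jog and Loh, 2015). To compare $J_p$ with $J^*$, let
$$\ell_t=t\log\frac{a_t}{b_t},\qquad \beta_t=\frac{2\sqrt{a_tb_t}+(k-2)b_t}k,\qquad \omega_t=\ell_t\sqrt{\alpha_t\beta_t}.$$

**Theorem 5.** *For admissible powers the following hold.*

1. *We have $J_p\le J^*$. Equality requires that*
$$(w_+,w_-)\ \text{is a positive multiple of}\ (\omega_+,\omega_-).\tag{1}$$
*If $\ell_\pm\le2\sqrt2$, then (1) is also sufficient.*
2. *Suppose $\rho_+,\rho_-$ are positive and distinct. Then (1) has a solution $p^*$ if and only if $(\rho_+-\rho_-)(\rho_+\omega_+-\rho_-\omega_-)>0$. The solution is unique and finite.*
3. *We have $J_{-\infty}=(\sqrt{a_t}-\sqrt{b_t})^2/k$, where $t$ is the layer with the larger $\rho_t$.*

For example, take $k=2$ and $(a_+,b_+,a_-,b_-)=(5,1,1,3)$. The conditions of parts 1 and 2 hold, and
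$$J_{p^*}=J^*=5-\sqrt5-\sqrt3>1,\qquad J_{-\infty}=3-\sqrt5<1.$$
So $L_{p^*}$ recovers every label, while $L_{-\infty}$ makes $n^{\sqrt5-2+o(1)}$ errors despite having the larger gap $\gamma_p$.

## 4. The Censored Block Model

In this model $k=2$. Each pair is observed with probability $\sigma\log n/n$, and its sign is flipped with probability $\eta\in(0,\frac12)$. Thus
$$a_+=b_-=\sigma(1-\eta),\qquad b_+=a_-=\sigma\eta,\qquad J^*=\sigma(\sqrt{1-\eta}-\sqrt\eta)^2.$$
Every real $p$ is admissible. The condition $\alpha_\pm>\frac12$ reads $\sigma>1$, so Theorem 4 covers the whole region $J^*\ge1$.

**Theorem 6.** *In the censored block model, $J_p=\sigma j(\eta)$ for all real $p$, where $j$ does not depend on $p$, $\varepsilon$ or $\sigma$. Moreover,*
$$J_p=J^*\quad\Longleftrightarrow\quad\eta\ge\frac1{1+e^4}\approx0.018.$$

Above this noise level, Algorithm 1 attains the information-theoretic threshold without knowing $\sigma$ or $\eta$. Below it, there is an interval of $\sigma$ on which exact recovery is possible but every real power fails. The cause is the separate normalization of the layers. At a vertex with unusually few edges of one sign, each of those edges receives too large a vote.

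We leave open the boundary $J_p=1$, the power $p=+\infty$, and the case $\rho_+=\rho_-$ at $p=-\infty$.

# Appendices

Appendix A collects estimates for a single layer. Appendices B–G prove Theorems 1–6, and Appendix H proves Proposition 1.

Constants $C$ may change from line to line. By enlarging them we may assume that $n$, and hence $\delta$, is large. We write $\mathcal P$ for the orthogonal projector onto the cluster-constant vectors. We use four known facts.

**(F1)** If $\psi$ is holomorphic near a compact interval, then $\|\psi(A)-\psi(B)\|\le C\|A-B\|$ for all symmetric $A,B$ with spectra in that interval. This follows from Cauchy's formula and the resolvent identity.

**(F2)** (Davis and Kahan, 1970.) Let $\Pi$ project onto the top $r$ eigenvectors of a symmetric matrix $A$. Let $V$ have $r$ orthonormal columns. Let $\Lambda$ be diagonal, with entries exceeding the other eigenvalues of $A$ by at least $\gamma>0$. Then $\|\Pi-VV^T\|\le\|AV-V\Lambda\|/\gamma$. Together with Weyl's inequality, this gives $\min_O\|V-\mathcal VO\|\le2^{3/2}\|A-\mathcal A\|/\gamma$ for the top (or bottom) $r$ eigenvectors of $A$ and $\mathcal A$, where $\gamma$ is now the corresponding eigengap of $\mathcal A$.

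**(F3)** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13.) Let $E$ be symmetric with independent centred entries, bounded by $1$ in absolute value, whose variances sum to at most $d$ in each row. Then $\mathbb P(\|E\|\ge5\sqrt d+u)\le ne^{-u^2/C_0}$ for $u\ge0$, where $C_0$ is universal.

**(F4)** (Finner, 1992.) Let $\psi_j\ge0$ be functions of independent variables, each of which appears in at most two of the functions. Then $\mathbb E\prod_j\psi_j\le\prod_j(\mathbb E\psi_j^2)^{1/2}$.

## A. Estimates for One Layer

We drop the index $t$ and write $D_j$ for the degree of $j$. Call $j$ *light* if $D_j<\kappa d$, and *heavy* otherwise. Put $\xi_j=\min\{1,(D_j/d-1)^2\}$. A graph is **$(K,\kappa)$-typical** if:

- (a) $\|W-\mathcal W\|\le K\sqrt d$ and $\max_jD_j\le Kd$;
- (b) no two light vertices are adjacent or have a common neighbour;
- (c) $\sum_j\mathcal W_{ij}\xi_j\le K$ for all $i$.

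**Lemma 1.** *There are $K\ge3$, $\kappa\in(0,\frac12]$ and $C$, depending only on $\zeta$, such that a layer with $d\ge(\frac12+\zeta)\log n$ is $(K,\kappa)$-typical with probability at least $1-Cn^{-\zeta}$.*

*Proof.* We have $\|\mathbb EW-\mathcal W\|\le1$. By (F3) and Chernoff's bound, (a) fails with probability at most $2ne^{-4d}$ when $K$ is large.

For (b), fix a possible path of length one or two. The numbers of edges from its two endpoints to vertices off the path are independent of each other and of the path. Each such number $Z$ has mean at least $d-3$. With $\theta=\kappa+\kappa\log(1/\kappa)$,
$$\mathbb P(Z\le\kappa d)\le\kappa^{-\kappa d}\,\mathbb E\kappa^Z\le e^3e^{-(1-\theta)d}.$$
The expected number of paths violating (b) is therefore at most
$$n(d+d^2)e^6e^{-2(1-\theta)d}\le Cne^{-2(1-2\theta)d}.$$
This is at most $Cn^{-\zeta}$ when $\kappa$ is small.

For (c), Bernstein's inequality gives $\mathbb P(|D_j-d|\ge u)\le2e^{-u^2/(10d)}$ for $0\le u\le d$. Hence $\mathbb P(d\xi_j\ge y)\le2e^{-y/10}$ for all $y\ge0$, and $\mathbb Ee^{d\xi_j/30}\le2$. Each edge affects two degrees. Since $\mathcal W_{ij}\le1$, (F4) and Jensen's inequality give
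$$\mathbb E\exp\Big(\frac d{60}\sum_j\mathcal W_{ij}\xi_j\Big)\le\prod_j2^{\mathcal W_{ij}/2}=2^{d/2}.$$
So (c) fails with probability at most $ne^{-4d}$ when $K\ge300$. ∎

A prime will denote the result of deleting all edges at a given vertex $i$. If $G$ is $(K,\kappa)$-typical and $d$ is large, then $G'$ is $(3K,\kappa/2)$-typical. Indeed, the deleted star has norm at most $\sqrt{Kd}$, and $i$ becomes isolated. Every other degree drops by at most one, so $\xi'_j\le2\xi_j+2/d^2$ for $j\ne i$.

Write $N=D^{-1/2}WD^{-1/2}$, $\mathcal N=\mathcal W/d$ and $R=(D/d)^{1/2}$.

**Lemma 2.** *A typical graph satisfies the following, with $C=C(K,\kappa)$.*

1. *$\|N-\mathcal N\|\le C/\sqrt d$ and $\|(R-I)\mathbf1\|\le C\sqrt{n/d}$.*
2. *$\|N\|_{2,\infty}\le C/\sqrt d$, and the row sums of $N^m$ are at most $C$ for all $m\ge0$.*
3. *For every deleted vertex $i$, $\sum_{j,l}|N_{jl}-N'_{jl}|\le C$ and $\|(R-R')\mathbf1\|\le C$.*

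*Proof.* (1) Let $H$ be diagonal, equal to $D_j^{-1/2}$ at heavy vertices and to $0$ at light ones. By (b), $N-HWH$ is supported on vertex-disjoint stars with light centres and heavy leaves. Its norm is thus at most $(\kappa d)^{-1/2}$. By (a), $\|H(W-\mathcal W)H\|\le K/(\kappa\sqrt d)$.

Put $T=\sqrt dH-I$, so that $T_{jj}^2\le C\xi_j$. The norm of a symmetric nonnegative matrix is at most its largest row sum. Since $\mathcal N\mathbf1=\mathbf1$, property (c) gives
$$\|T\mathcal N\|^2=\|\mathcal NT^2\mathcal N\|\le\max_i\sum_j\mathcal N_{ij}T_{jj}^2\le C/d.$$
Hence $\|H\mathcal WH-\mathcal N\|\le(2+\|T\|)\|T\mathcal N\|\le C/\sqrt d$, which proves the first bound. For the second, $\|(R-I)\mathbf1\|\le\|(W-\mathcal W)\mathbf1\|/d\le K\sqrt{n/d}$.

(2) A vertex $j$ has at most one light neighbour, and has none if it is light itself. It follows that
$$\sum_lN_{jl}^2\le\frac2{\kappa d},\qquad \sum_lN_{jl}\le2\sqrt{\frac{D_j}{\kappa d}}.$$
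Thus $N\mathbf1\le2\kappa^{-1/2}R\mathbf1$ entrywise. Since $NR\mathbf1=R\mathbf1$, we obtain $N^m\mathbf1\le2\kappa^{-1/2}R\mathbf1\le C\mathbf1$ for all $m\ge1$.

(3) Consider the rows and columns of $i$ and of its light neighbour, if it has one. They contribute at most $C$, by part 2 for $G$ and $G'$. Elsewhere $N'_{jl}=\tau_j\tau_lN_{jl}$, where $1\le\tau_j\le1+1/(\kappa d)$ for the at most $Kd$ heavy neighbours of $i$, and $\tau_j=1$ otherwise. By the row sum bound, these entries contribute at most $Kd\cdot C/d$. Finally, $\|(R-R')\mathbf1\|^2\le\sum_j|D_j-D'_j|/d\le2K$. ∎

**Lemma 3.** *Let $\psi(x)=\sum_mc_mx^m$ have radius of convergence greater than one. For a typical layer and any matrix $Y$ with $n$ rows,*
$$\|\psi(X)-\psi(\mathcal X)\|\le C/\sqrt d,\qquad\|\psi(X)Y\|_{2,\infty}\le C\|Y\|_{2,\infty},$$
$$\|(\psi(X)-\psi(X'))Y\|_F\le C\|Y\|_{2,\infty},$$
*where $C=C(K,\kappa)\sum_m(m+1)|c_m|$.*

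*Proof.* Telescoping gives $\|X^m-\mathcal X^m\|\le m\|X-\mathcal X\|$, which proves the first bound. The second follows from Lemma 2(2). For the third, write
$$(X^m-X'^m)Y=\sum_{j=0}^{m-1}X'^{\,j}(X-X')X^{m-1-j}Y.$$
Lemma 2(3) gives $\|(X-X')Z\|_F\le C\|Z\|_{2,\infty}$ for every $Z$. By Lemma 2(2) and $\|X'\|\le1$, each summand has Frobenius norm at most $C\|Y\|_{2,\infty}$. ∎

## B. Proof of Theorem 1

Assume that both layers are typical. The function $f_p$ is strictly increasing on $[-1,1]$, and its power series converges for $|x|<s$. Put $F=\sum_tf_p(X_t)$ and $\mathcal F=\sum_tf_p(\mathcal X_t)$. The definition of $M_p$, including the case $p=0$, gives
$$F=2f_p(sI-L_p),\qquad \mathcal F=2f_p(sI-\mathcal L_p).\tag{2}$$
By Lemma 3, $\|F-\mathcal F\|\le C/\sqrt\delta$. The spectra of $F/2$ and $\mathcal F/2$ lie in $f_p([-1,1])$, near which $f_p^{-1}$ is holomorphic. So (F1) proves the first claim.

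If $p\ge1$, then $m_p(\varepsilon,2+\varepsilon)\ge s$, and the relevant eigengap of $\mathcal L_p$ is at least $\gamma_p$. If $p<1$, the gap is at least $\min\{\gamma_p,\ s-m_p(\varepsilon,2+\varepsilon)\}$. The second number is a positive constant and $\gamma_p\le1$, so the gap is at least $c(p,\varepsilon)\gamma_p$. Now apply (F2). ∎

## C. Proof of Theorem 2

Assume that both layers are typical. Fix $x_0,x_1$ with
$$\max\{0,\min_t\rho_t\}<x_0<x_1<\max_t\rho_t.$$
The spectra of $\mathcal X_t$ and $X_t$ stay a fixed distance away from $[x_0,x_1]$. Let $\mathcal P_t$ and $P_t$ be their spectral projectors for $(x_0,\infty)$. These two projectors have equal rank, $\|P_t-\mathcal P_t\|\le C/\sqrt\delta$, and $\mathcal P_++\mathcal P_-=\mathcal P$. Hence $P_++P_-$ has rank $k$, and the projector $P$ onto its range satisfies
$$\|P-\mathcal P\|\le C/\sqrt\delta,\qquad P_++P_-\succeq\tfrac12P.$$

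For $p<0$, let $\varphi(z)=((s-z)/(s-x_0))^p$. Then $V$ consists of the top $k$ eigenvectors of $\sum_t\varphi(X_t)=A+B$, where
$$A=\sum_t\varphi(X_t)P_t,\qquad B=\sum_t\varphi(X_t)(I-P_t).$$
We have $A=PAP\succeq\frac12\varphi(x_1)P$ and $0\preceq B\preceq2I$.

Define $\mathcal B$ in the same way from $\mathcal X_\pm$. On the boundary of the rectangle $[-2,x_0]\times[-1,1]\subset\mathbb C$, we have $|\varphi|\le1$ for every $p<0$. Cauchy's formula therefore gives $\|B-\mathcal B\|\le C/\sqrt\delta$, with $C$ independent of $p$. Since $\mathcal B$ commutes with $\mathcal P$, it follows that $\|(I-P)BP\|\le C/\sqrt\delta$.

Choose $p_1<\min(p_0,0)$ so that $\varphi(x_1)\ge8$ for $p\le p_1$. For such $p$, the top $k$ eigenvalues of $A+B$ are at least $\varphi(x_1)/2$, and the others are at most $2$. Write $(A+B)V=V\widehat\Lambda$. Then $(I-P)V\widehat\Lambda=(I-P)BV$, so
$$\|(I-P)V\|\le\frac2{\varphi(x_1)}\Big(2\|(I-P)V\|+\frac C{\sqrt\delta}\Big).$$
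Hence $\|(I-P)V\|\le C/(\varphi(x_1)\sqrt\delta)$. This proves the bound for finite $p\le p_1$, and shows that $VV^T\to P$ as $p\to-\infty$.

The $k$-th smallest eigenvalue of $L_p$ is at most $4^{-1/p}(s-x_1)$, and the next is at least $s-x_0$. The gap persists in the limit, so
$$VV^T=P\quad\text{for }p=-\infty.\tag{3}$$

Finally, let $p\in[p_1,p_0]$. The eigengap of $\mathcal F$ is at least $\min\{2f_p(\gamma_p),\ f_p(1)+f_p(-1)\}$, which is positive and continuous in $p$. The constant of Lemma 3 for $f_p$ is bounded on this interval by Cauchy's estimates. Applying (F2) to $F$ and $\mathcal F$ completes the proof. ∎

## D. Proof of Theorem 3

Let $\Theta\in\mathbb R^{n\times r}$ satisfy $\Theta^T\Theta=nI$. Its columns form a basis of $\mathcal U$, preceded by $\mathbf1$ if $r=k$. Then $\mathcal X_t\Theta=\Theta\Sigma_t$ for fixed diagonal matrices $\Sigma_t$. The row $\theta_c$ of $\Theta$ on $\mathcal C_c$ satisfies
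$$\langle\theta_c,\theta_{c'}\rangle=k\,1_{c=c'}-(k-r).\tag{4}$$

**Lemma 4.** *Let $\psi_t(x)=xg_t(x)$ be fixed real power series with radius of convergence greater than one. Put*
$$F=\sum_t\psi_t(X_t),\qquad\mathcal F=\sum_t\psi_t(\mathcal X_t),\qquad\Lambda=\sum_t\psi_t(\Sigma_t).$$
*Suppose that $\Lambda\succ0$, and that $\mathcal F\preceq0$ on the orthogonal complement of the columns of $\Theta$. Let $V$ contain the top $r$ eigenvectors of $F$. With probability at least $1-Cn^{-\zeta}$, there is an orthogonal $O$ such that $\widehat\Theta=\sqrt nVO$ satisfies*
$$\|\widehat\Theta-\Theta\|_F\le C\sqrt{n/\delta},\qquad\|\widehat\Theta\|_{2,\infty}\le C,\tag{5}$$
$$\Big\|\widehat\Theta-\sum_tX_tR_t\Theta\, g_t(\Sigma_t)\Lambda^{-1}\Big\|_{2,\infty}\le\frac C{\sqrt{\log\delta}}.\tag{6}$$

*Proof.* Assume that both layers are typical. Put $\Pi=VV^T$, $Y=\Pi\Theta$ and $M=1+\|Y\|_{2,\infty}$. By Lemma 3 and (F2), $\|Y-\Theta\|_F\le C\sqrt{n/\delta}$, and $V^T\Theta/\sqrt n$ is within $C/\sqrt\delta$ of an orthogonal matrix $O$. This gives the first bound in (5), as well as
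$$\sqrt n\|V\|_{2,\infty}\le2M,\qquad\|\widehat\Theta-Y\|_{2,\infty}\le CM/\sqrt\delta.$$

*Step 1: the eigenvector equation.* Define
$$Z_t=g_t(X_t)Y-R_t\Theta g_t(\Sigma_t).$$
Lemmas 2 and 3 give $\|Z_t\|_F\le C\sqrt{n/\delta}$ and $\|Z_t\|_{2,\infty}\le CM$. Since $FY=Y\Lambda+\Pi(F-\mathcal F)\Theta$, we have
$$Y\Lambda-\sum_tX_tR_t\Theta g_t(\Sigma_t)=\sum_tX_tZ_t-\Pi(F-\mathcal F)\Theta.\tag{7}$$
The rows of the last term have norm at most $\|V\|_{2,\infty}\|F-\mathcal F\|\sqrt n\le CM/\sqrt\delta$.

*Step 2: deleting one vertex.* Fix $i$, delete its edges in both layers, and define $F',\Pi',Y',Z'_t$ accordingly, with a fixed rule for eigenvalue ties. The new layers are typical. Hence $\|F'-\mathcal F\|\le C/\sqrt\delta$ and $\|Z'_t\|_F\le C\sqrt{n/\delta}$.

By Weyl's inequality, the top $r$ eigenvalues of $F$ exceed the bottom $n-r$ eigenvalues of $F'$ by a positive constant. So (F2) and Lemma 3 give
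$$\|\Pi-\Pi'\|\le C\|(F'-F)V\|\le CM/\sqrt n.$$
Thus $\|Y-Y'\|_F\le CM$. Using Lemma 3 again, together with Lemma 2(3), we obtain
$$\|Z_t-Z'_t\|_F\le CM,\qquad\|Z'_t\|_{2,\infty}\le CM.$$

*Step 3: few neighbours have a large error.* Let $B$ be the set of rows of $Z'_t$ with norm greater than $\delta^{-1/4}$. Under typicality, $|B|\le C_1n/\sqrt\delta$ for a constant $C_1$.

Under the unconditioned law of the graph, $B$ is independent of the edges at $i$. Edge probabilities in layer $t$ are at most $kd_t/n$. Given any $B$ with $|B|\le C_1n/\sqrt\delta$, the number of neighbours of $i$ in $B$ in that layer therefore has mean at most $kC_1d_t/\sqrt\delta$. By Chernoff's bound, this number exceeds $u=24d_t/\log\delta$ with probability at most
$$\Big(\frac{ekC_1\log\delta}{24\sqrt\delta}\Big)^u\le\delta^{-u/4}=e^{-6d_t}.$$
We discard these events for all $i$ and $t$, at a total cost of at most $2ne^{-6\delta}$.

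*Step 4: conclusion.* Split $Z_t$ into $Z_t-Z'_t$, the rows of $Z'_t$ in $B$, and the remaining rows of $Z'_t$. Lemma 2(2) and the Cauchy–Schwarz inequality give
$$\|e_i^TX_tZ_t\|\le\frac{CM}{\sqrt{d_t}}+CM\sqrt{\frac u{d_t}}+C\delta^{-1/4}\le\frac{CM}{\sqrt{\log\delta}}.$$
So every row of (7) has norm at most $CM/\sqrt{\log\delta}$. The rows of $X_tR_t\Theta$ are bounded, whence $M\le C+CM/\sqrt{\log\delta}$. For large $\delta$ this gives $M\le C$, and (5) and (6) follow. ∎

*Proof of Theorem 3.* For real $p$, take $\psi_t=f_p$. By (2), the matrix $V$ of Lemma 4 is that of Algorithm 1. The hypotheses hold because $\lambda>0$, and because $f_p(1)+f_p(-1)$ is positive for $p<1$ and nonpositive for $p\ge1$.

Row $i$ of $X_tR_t\Theta$ equals $t(d_t(D_t)_{ii})^{-1/2}\sum_c\nu_{tc}(i)\theta_c$. The vector $\theta_c-\theta_{c'}$ is supported on the coordinates belonging to $\mathcal U$, where $g_t(\Sigma_t)\Lambda^{-1}$ equals $w_t/\lambda$. By (4) and (6), the rows $y_i$ of $\widehat\Theta$ satisfy
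$$\langle y_i,\theta_c-\theta_{c'}\rangle=\frac k\lambda\big(S_c(i)-S_{c'}(i)\big)+O\big(1/\sqrt{\log\delta}\big),\tag{8}$$
uniformly in $i$.

For $p=-\infty$, take $\psi_t(x)=w_tx$ and use (3).

- If $\rho_+>\rho_-$, the algorithm uses the top $k$ eigenvectors of $X_+$, and Lemma 4 applies directly.
- If $\rho_->\rho_+$, its eigenspace is spanned by $R_+\mathbf1$ and the top $k-1$ eigenvectors of $X_-$. Apply Lemma 4 with $r=k-1$, and prepend the column $R_+\mathbf1$. By Lemma 2(1), the resulting matrix satisfies (5) and (8) for $r=k$. Its Gram matrix is $n(I+O(\delta^{-1/2}))$, so normalizing the Gram matrix to $nI$ changes each row by $O(\delta^{-1/2})$.

In every case, (5) and (8) hold for the embedding of Algorithm 1 after a rotation and scaling. These operations do not affect $k$-means.

By (5), the optimal $k$-means cost is $O(n/\delta)$, and hence so is the cost of the returned centres. By the triangle inequality, each $\theta_c$ is within $O(\delta^{-1/2})$ of a returned centre $\hat\theta_c$. These centres are distinct because $\|\theta_c-\theta_{c'}\|^2=2k$ for $c\ne c'$. The $y_i$ are bounded and the $\theta_c$ have equal norms, so
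$$\|y_i-\hat\theta_{c'}\|^2-\|y_i-\hat\theta_c\|^2=2\langle y_i,\theta_c-\theta_{c'}\rangle+O(\delta^{-1/2}).$$
The left side is nonnegative when $i$ receives label $c$. Now apply (8). ∎

## E. Proof of Theorem 4

For $i\in\mathcal C_1$ we have $S_1(i)-S_2(i)=\Psi(\nu(i)/\log n)$. The functions $J$ and $\Psi$ are continuous, and $J$ has compact sublevel sets. Hence $J(\tau):=\min\{J(x):\Psi(x)\le\tau\}$ tends to $J_p$ as the scalar $\tau$ decreases to $0$.

Consider integer arrays $m$ with entries $O(\log n)$. The binomial formula (multinomial for exclusive layers) and Stirling's formula give, uniformly in $m$,
$$\mathbb P(\nu(i)=m)=(1+o(1))\prod_{t,c}\frac{n^{-\mu_{tc}}(\mu_{tc}\log n)^{m_{tc}}}{m_{tc}!}=n^{-J(m/\log n)+o(1)}.\tag{9}$$
The same estimate holds if $O(n/\log^3n)$ prescribed vertices are left out of the counts.

*Upper bound.* Fix $\tau>0$ and use the labeling of Theorem 3. With high probability all degrees are $O(\log n)$, and at every misclassified vertex the true score exceeds some other score by at most $\tau$. There are $O(\log^{2k}n)$ relevant arrays $m$. By (9) and symmetry, the expected number of vertices with these two properties is at most $n^{1-J(\tau)+o(1)}$.

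Markov's inequality gives $\mathrm{err}=0$ with high probability if $J_p>1$. In general it gives at most $n^{1-J_p+o(1)}$ errors. This is $o(n)$, so the labeling of Theorem 3 is the one that defines $\mathrm{err}$.

*Lower bound.* The quantity $(x_{t1}-x_{t2})/\sqrt{|x_t|}$ is strictly increasing in $x_{t1}$ and strictly decreasing in $x_{t2}$. Since some $w_t$ is positive, each point with $\Psi\le0$ is a limit of points with $\Psi<0$. If $J_p<1$, we may therefore fix $x$ with $\Psi(x)<0$ and $J(x)<\min(1,J_p+\tau)$. Put $m=\lfloor x\log n\rfloor$.

Fix $T\subset\mathcal C_1$ of size $\lfloor n/\log^3n\rfloor$. The neighbour counts from the vertices of $T$ into the complement of $T$ are independent. By (9), the number of these vertices whose counts equal $m$ is binomial with mean $n^{1-J(x)+o(1)}\to\infty$.

Conditionally on these edges, each such vertex has a neighbour in $T$ with probability $O(\log^{-2}n)$. By Markov's inequality, with high probability at least half of them have none. For those vertices $S_1-S_2=\Psi(x)+o(1)$, so Theorem 3 shows that they are misclassified. Letting $\tau\downarrow0$ completes the proof. ∎

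## F. Proof of Theorem 5

Let $x^*_t=(\sqrt{a_tb_t},\sqrt{a_tb_t},b_t,\dots,b_t)/k$, so that $|x^*_t|=\beta_t$. The identity $h(x,\mu)=h(x,y)+x\log(y/\mu)+\mu-y$ gives
$$\sum_ch(x_{tc},\mu_{tc})=\frac{(\sqrt{a_t}-\sqrt{b_t})^2}k+\sum_ch(x_{tc},x^*_{tc})-\frac{\ell_t}2\,t(x_{t1}-x_{t2}).\tag{10}$$
Write $x_t=\beta_tq_t^2\pi_t$, where $q_t\ge0$ and $\pi_t$ is a probability vector. Put $\pi_t^*=x_t^*/\beta_t$ and $z_t=tq_t(\pi_{t1}-\pi_{t2})$. With $\mathrm{KL}$ denoting relative entropy,
$$J(x)-J^*=\sum_t\beta_t\Big[h(q_t^2,1)+q_t^2\,\mathrm{KL}(\pi_t\|\pi_t^*)-\frac{\ell_t}2q_tz_t\Big],\tag{11}$$
$$\Psi(x)=\sum_tw_t\sqrt{\beta_t/\alpha_t}\;z_t.$$

*Part 1.* The point $x^*$ is feasible and $J(x^*)=J^*$, so $J_p\le J^*$.

Keep $q_t=1$ and move mass between $\pi_{t1}$ and $\pi_{t2}$. This realizes every small $z\in\mathbb R^2$, with
$$J-J^*=-\tfrac12\sum_t\beta_t\ell_tz_t+O(\|z\|^2).$$
If $J_p=J^*$, the linear form $\sum_t\beta_t\ell_tz_t$ must be nonpositive on the half-plane $\Psi\le0$. This form is nonzero, because some $\rho_t$ is positive. It is therefore a positive multiple of $\Psi$, which is condition (1).

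Conversely, assume (1). Then $\ell_t\ge0$, and $\Psi\le0$ means $\sum_t\beta_t\ell_tz_t\le0$. From $\log q\ge1-1/q$ we get $h(q^2,1)\ge(q-1)^2$. Pinsker's inequality and $\pi^*_{t1}=\pi^*_{t2}$ give $q_t^2\mathrm{KL}(\pi_t\|\pi^*_t)\ge z_t^2/2$. So for feasible $x$,
$$J(x)-J^*\ge\sum_t\beta_t\Big[(q_t-1)^2+\frac{z_t^2}2-\frac{\ell_t}2(q_t-1)z_t\Big].$$
Each bracket is nonnegative when $\ell_t^2\le8$.

*Part 2.* Both $\omega_t$ are positive, so $p=-\infty$ violates (1). Every real $p$ is admissible, and (1) reads
$$\frac{f_p(\rho_+)}{f_p(\rho_-)}=\frac{\rho_+\omega_+}{\rho_-\omega_-}.$$
Suppose $\rho_+>\rho_-$; the other case is symmetric. With $v(u)=(s-u)/(s-\rho_-)$,
$$\frac{f_p(\rho_+)}{f_p(\rho_-)}=1+\frac{\int_{\rho_-}^{\rho_+}v(u)^{p-1}du}{\int_0^{\rho_-}v(u)^{p-1}du}.$$
Here $v<1$ in the numerator and $v>1$ in the denominator. As $p$ runs through $\mathbb R$, the right side decreases strictly and continuously from $\infty$ to $1$. The claim follows.

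*Part 3.* The constraint is $t(x_{t1}-x_{t2})\le0$ for the layer with the larger $\rho_t$, which has $\ell_t>0$. The other layer is unconstrained and contributes zero. By (10), the minimum is attained at $x_t=x_t^*$. ∎

## G. Proof of Theorem 6

The two layers have the same $\rho_t,w_t,\alpha_t,\beta_t$, and $\ell_\pm=\ell:=\log\frac{1-\eta}\eta$. The set $\{\Psi\le0\}$ is thus a cone that does not depend on $p$, $\varepsilon$ or $\sigma$. Since $h$ is homogeneous of degree one, $J_p=\sigma j(\eta)$.

The function $J$ is convex, and its only zero is $\mu$, where $\Psi>0$. Moving towards $\mu$ shows that a constrained minimizer has $\Psi=0$. So we may take $z_+=-z_-=z$, and by symmetry $z\ge0$. Put
$$\phi(y)=\tfrac12\big[(1+y)\log(1+y)+(1-y)\log(1-y)\big].$$
Its Taylor series has nonnegative coefficients, and $\phi(y)\ge y^2/2+y^4/12$ on $[-1,1]$. By (11), $J_p=J^*$ if and only if
$$\Phi:=\sum_t\big[h(q_t^2,1)+q_t^2\phi(z/q_t)\big]-\frac\ell2z(q_+-q_-)\ge0$$
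whenever $0<z\le\min_tq_t$. The case $z=0$ is automatic. We must show that this holds exactly when $\ell\le4$.

*The case $\ell>4$.* Take $q_\pm=1\pm u$ and $z=2u$. Then $\Phi=(8-2\ell)u^2+O(u^3)$, which is negative for small $u>0$.

*The case $\ell\le4$.* It suffices to treat $q_+>q_-$ and $\ell=4$. Let $Q=(q_+^2+q_-^2)/2$. Dividing $q_\pm$ and $z$ by $\sqrt Q$ produces a value $\widetilde\Phi$ with $\Phi=2h(Q,1)+Q\widetilde\Phi$. So we may assume $q_\pm^2=1\pm v$ with $0<v<1$. Then $\sum_th(q_t^2,1)=2\phi(v)$, and
$$\Phi\ge v^2+\frac{v^4}6+z^2+\frac{z^4}{6(1-v^2)}-2z(q_+-q_-).$$

Put $y=(q_+-q_-)^2\in(0,2)$ and $z=\tau\sqrt y$. Then $v^2=y(1-y/4)$ and $1-v^2=(1-y/2)^2$. Using $(1-y/4)^2\ge1-y/2$, we obtain
$$\frac\Phi{y^2}\ge\frac{(1-\tau)^2}y+\frac{\tau^4}{6(1-y/2)^2}-\frac{1+y}{12}.$$
By the Cauchy–Schwarz inequality, the first two terms sum to at least
$$\frac{(1-\tau+\tau^2)^2}{y+6(1-y/2)^2}\ge\frac{9/16}{6-5y+\frac32y^2}.$$
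This exceeds $(1+y)/12$, because on $[0,2]$
$$(1+y)\big(6-5y+\tfrac32y^2\big)=6+y-\tfrac72y^2+\tfrac32y^3\le6+y-\tfrac12y^2\le\tfrac{13}2<\tfrac{27}4.$$
Hence $\Phi\ge0$. ∎

## H. Proof of Proposition 1

Let $F,\mathcal F$ be as in (2). By (F1), $\|F-\mathcal F\|\le C\|L_p-\mathcal L_p\|$. Since $\|\mathcal Py\|\le\sqrt{k/n}\,\|y\|_1$, both $\|\mathcal X_ty\|$ and $\|\mathcal Fy\|$ are at most $C\|y\|_1/\sqrt n$.

*Part 1, the operator.* Assume that both layers are typical. By Lemma 2,
$$\|X_t^2e_1\|\le\|X_t-\mathcal X_t\|\,\|X_te_1\|+C\|X_te_1\|_1/\sqrt n\le C/\delta.$$
As $f_p(0)=0$ and $f_p'(0)=1$, it follows that $(F-\mathcal F)e_1=(X_++X_-)e_1+O(1/\delta)$ in norm. With high probability, vertex $1$ has a positive neighbour and no neighbour in both layers. Then $\|(X_++X_-)e_1\|^2\ge\|X_+e_1\|^2\ge1/(Kd_+)$. Since $d_+=O(\delta)$, the bound follows.

*Part 1, the eigenvectors.* Let $\chi=\mathbf1_{\mathcal C_1}-\mathbf1_{\mathcal C_2}$ and $g(x)=f_p(x)/x$. Lemmas 2 and 3 give
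$$\|(I-\mathcal P)X_t\|\le C/\sqrt\delta,\qquad\|g(X_t)\chi-w_tR_t\chi\|\le C\sqrt{n/\delta}.$$
Since $\sum_tw_tX_tR_t\chi=S_1-S_2$, we obtain
$$(I-\mathcal P)F\chi=(I-\mathcal P)(S_1-S_2)+O(\sqrt n/\delta).$$

We have $\nabla\Psi(\mu)\ne0$. By the central limit theorem and the delta method, $\sqrt{\log n}\,(S_1(i)-S_2(i)-\lambda)$ has a nondegenerate normal limit for $i\in\mathcal C_1$. The limits for two vertices are independent, since their counts share only one pair. By Chebyshev's inequality, with high probability a fixed positive fraction of these values exceeds $1$, and another such fraction lies below $-1$. Hence $\|(I-\mathcal P)F\chi\|\ge c\sqrt{n/\delta}$.

On the other hand, $F$ commutes with $VV^T$ and $\chi$ lies in the range of $\mathcal V$. So for every orthogonal $O$,
$$\|(I-\mathcal P)F\chi\|\le C\sqrt n\,\|VV^T-\mathcal V\mathcal V^T\|\le C\sqrt n\,\|V-\mathcal VO\|.$$

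*Part 2.* The expected number of isolated edges in $G^t$ is $n^{1-2\alpha_t+o(1)}\to\infty$. For disjoint pairs, the probability that both are isolated edges is $1+o(1)$ times the product of their probabilities. Distinct overlapping pairs cannot both be isolated edges. By the second moment method, $G^t$ has an isolated edge $\{i,j\}$ with high probability.

The vector $y=e_i+te_j$ satisfies $X_ty=y$. The other layer is typical with high probability, so $\|f_p(X_{-t})y\|\le C\|X_{-t}y\|=o(1)$ by Lemma 2(2). Also $\|\mathcal Fy\|=o(1)$. Therefore $\|F-\mathcal F\|\ge f_p(1)-o(1)$, and $f_p(1)>0$. ∎
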